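# MEMORY AND THE STABILITY OF LEARNING IN A ZERO-SUM GAME

Claude

*Autonomous unpublished manuscript*

This paper studies two players who repeat a zero-sum game without knowing its matrix, observe the exact expected returns of their pure strategies, and revise simultaneously. Consider rules that do not depend on the date and are smooth near their steady states. Such rules can make the solution a steady state, with every such state exponentially stable, in almost all completely mixed $n\times n$ games with bounded payoffs if and only if one of the players consults at least $n-1$ remembered numbers. Necessity holds even when all current information is shared. For sufficiency the other player needs no memory, and convergence is global. Moreover, one fixed rule using $n-1$ numbers and a calendar leads to a solution of every finite zero-sum game, almost exponentially fast, against every opponent who satisfies two hill-climbing inequalities.

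## 1. INTRODUCTION

AN AGENT WHO FACES a smooth concave maximization problem can solve it without remembering anything, by taking small steps uphill. Crawford [**5**] showed that this approach fails for two agents who oppose each other in a zero-sum game. His players shift probability toward the pure strategies that did better than average in the last period, and in almost every game with a mixed-strategy solution the resulting process is locally unstable. He concluded that a descriptive use of minimax theory requires more sophisticated agents than economists usually assume. This leaves two questions: how much more sophistication is required, and must both players have it?

The instability has since been found in other games and for other rules [**6**, **1**], and several remedies are known. Conlisk [**4**] proposed modifications of Crawford's model that restore stability. The most thoroughly studied remedy is to extrapolate from past returns, as in Popov [**13**], Shamma and Arslan [**15**], and Daskalakis and Panageas [**7**]. Wei, Lee, Zhang, and Luo [**18**] proved that two extrapolating gradient players converge exponentially in every matrix game. Extrapolation on one side only appears in the alternating algorithm of Chambolle and Pock [**3**], and unequal extrapolation is studied by Zhang and Yu [**19**] for games without probability constraints.

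These results do not settle Crawford's questions. They prescribe the behavior of both players, and they store whole vectors of past observations without showing that this is necessary. A single aspiration level, or a few summary statistics, might conceivably do as well. The impossibility theorems of Hart and Mas-Colell [**9**] and of Toonsi and Shamma [**17**] do not decide the matter, since they rely on games that are not zero-sum. I know of no earlier lower bound on the memory required for stability in zero-sum games that grows with the size of the game.

In Section 2 I prove such a bound for simultaneous, date-independent rules that are smooth near their steady states. If each player consults fewer than $n-1$ remembered numbers, exponential stability fails at some steady state, or there is no steady state, on a non-null set of completely mixed $n\times n$ games. No functional form or monotonicity is assumed, and the players may see each other's strategies and returns. Section 3 shows that the bound is exact, and that only one player has to meet it. Section 4 shows that a player who can also consult the date need not know his opponent's rule. He can lead any hill climber, in a sense defined there that includes Crawford's players, to a solution of any finite zero-sum game. Section 5 discusses the scope of these results.

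## 2. A MODEL OF LEARNING WITH MEMORY

Players X and Y repeat a game with matrix $A$, X maximizing and Y minimizing $x^\top Ay$. In period $t$ they use mixed strategies $x_t$ and $y_t$, and the returns to their pure strategies are

$$u_t=Ay_t,\qquad w_t=-A^\top x_t .$$

As in [**5**], periods are long enough that sampling error can be ignored. In addition to the strategies there is a vector $m_t$ of remembered numbers, lying in an open subset of $\mathbb R^K$. With $z_t=(x_t,y_t,m_t)$, a *learning process* is a system

$$z_{t+1}=R(z_t,u_t,w_t), \tag{2.1}$$

where $R$ depends on neither $A$ nor $t$. The process has *memories* $(k,l)$ if the formula for $x_{t+1}$ involves at most $k$ of the coordinates of $m_t$ and the formula for $y_{t+1}$ involves at most $l$. Nothing else is restricted. In particular, a coordinator who keeps $K$ numbers and chooses both strategies is the case $k=l=K$. The process is *private* if each player revises his strategy and his own part of $m_t$ using only these and his own returns. Crawford's processes are private, with $K=0$.

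Fix $n\ge2$ and put $d=n-1$. Let $\mathcal G$ be the set of $n\times n$ games with entries in $(-1,1)$ whose solution $(x^*,y^*)$ is unique and completely mixed. Write $v$ for the value. A *steady state* for $A\in\mathcal G$ is a fixed point of (2.1) whose strategies are $(x^*,y^*)$. The process is *smooth* if $R$ is continuously differentiable near every steady state and its associated returns. A steady state is *stable* if all characteristic roots of the linearized system lie inside the unit circle, which is to say that it is locally exponentially stable. It is *unstable* if some root lies outside the circle. The process *learns* $A$ if it has a steady state for $A$ and all its steady states for $A$ are stable.

Suppose for the rest of this section that the process is smooth and that $k,l<d$.

**The linearized system.** Put $\xi=x-x^*$ and $\zeta=y-y^*$, and identify the vectors whose coordinates sum to zero with $\mathbb R^d$. Every game in $\mathcal G$ can be written

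$$x^\top Ay=v+\xi^\top Z\zeta, \tag{2.2}$$

with $Z$ a nonsingular $d\times d$ matrix. Conversely, completely mixed $x^*,y^*$, a number $v\in(-1,1)$, and any sufficiently small nonsingular $Z$ define a game in $\mathcal G$. The variables $(x^*,y^*,v,Z)$ are smooth coordinates on the open set $\mathcal G$.

At a steady state the returns are $u=v\mathbf 1$ and $w=-v\mathbf 1$, whatever $Z$ may be. A steady state for one game is therefore a steady state for all games with the same solution and value. By (2.2), the deviations of $u$ and $w$ from these levels are linear functions, with coefficients independent of $Z$, of $\Omega(Z)\sigma$, where

$$\sigma=\begin{bmatrix}\xi\\ \zeta\end{bmatrix},\qquad \Omega(Z)=\begin{bmatrix}0&Z\\-Z^\top&0\end{bmatrix}.$$

Let $P$ be the derivative of $R$ with respect to $z$ at the steady state, with returns held fixed. I claim that, outside a null set of games, every stable steady state admits a matrix $L$ such that

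$$P\begin{bmatrix}\sigma\\L\sigma\end{bmatrix}=\begin{bmatrix}\sigma\\L\sigma\end{bmatrix}\qquad\text{for all }\sigma. \tag{2.3}$$

This is a version of the internal model principle of control theory [**8**].

To prove it, consider the set of pairs $(A,z)$ with $z$ a stable steady state for $A$. By the implicit function theorem, the fixed points near each such pair form the graph of a $C^1$ function $z(A)$. Countably many of these graphs cover the set. Two $C^1$ functions have equal derivatives at almost every point where they are equal. Hence, after discarding a null set of games, the strategy part of each $z(A)$ has the same derivative as the solution $(x^*(A),y^*(A))$ wherever the two coincide.

At such a point, move the solution in the direction $\sigma$, holding $v$ and $Z$ fixed. To first order the returns along the graph remain $v\mathbf 1$ and $-v\mathbf 1$. Differentiating the fixed-point equation gives (2.3), with $L\sigma$ the derivative of the memory.

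Fix a stable steady state satisfying (2.3), and measure the deviation of the memory from its steady value net of $L\sigma$. In these coordinates, the linearized system for the game with the same solution and value and with matrix $Z$ is

$$J(Z)=\begin{bmatrix}I+B_1\Omega(Z)&D\\ B_2\Omega(Z)&E\end{bmatrix},\qquad D=\begin{bmatrix}D_X\\D_Y\end{bmatrix}. \tag{2.4}$$

The matrices $B_1,B_2,D,E$ do not depend on $Z$. The blocks $D_X$ and $D_Y$ are the derivatives of the two strategy revisions with respect to the memory, so their ranks are at most $k$ and $l$. Factoring $\Omega(Z)$ out of the first block column of $I-J(Z)$ gives

$$\det(I-J(Z))=c\,(\det Z)^2. \tag{2.5}$$

The constant $c$ is nonzero because the steady state is stable in the original game.

**The characteristic roots.** I next show that $J(Z)$ has a root outside the unit circle for some arbitrarily small $Z$. Assume instead that all its roots lie in the closed unit disc for all $Z$ near zero.

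Let $\nu\ge2d$ be the algebraic multiplicity of the root $1$ of $J(0)$. Fix a nonsingular $Z$. For small real $\varepsilon$, let $\lambda_1,\dots,\lambda_\nu$ be the roots of $J(\varepsilon Z)$ near $1$. The sum $\sum_i(1-\lambda_i)$ is real. It is analytic in $\varepsilon$, being a contour integral around $1$ involving the logarithmic derivative of the characteristic polynomial. It vanishes at $\varepsilon=0$ and is nonnegative for both signs of $\varepsilon$, so it is $O(\varepsilon^2)$. Since $|1-\lambda|^2\le2\operatorname{Re}(1-\lambda)$ in the unit disc,

$$\operatorname{Re}(1-\lambda_i)=O(\varepsilon^2),\qquad |1-\lambda_i|=O(|\varepsilon|). \tag{2.6}$$

Thus $\det(I-J(\varepsilon Z))=O(|\varepsilon|^\nu)$. By (2.5) this determinant is a nonzero multiple of $\varepsilon^{2d}$. It follows that $\nu=2d$, so $1$ is not a root of $E$.

For $\lambda$ near $1$ we may therefore define $M(\lambda)=B_1+D(\lambda I-E)^{-1}B_2$, and the formula for partitioned determinants gives

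$$\det(\lambda I-J(\varepsilon Z))=\det(\lambda I-E)\,\det\big[(\lambda-1)I-\varepsilon M(\lambda)\Omega(Z)\big]. \tag{2.7}$$

Write $M=M(1)$, which is nonsingular by (2.5). Set $\lambda=1+\varepsilon\theta$ in the last determinant and divide by $\varepsilon^{2d}$. As $\varepsilon\to0$, the result converges locally uniformly in $\theta$ to $\det[\theta I-M\Omega(Z)]$. By Hurwitz's theorem, every root of $M\Omega(Z)$ is a limit of numbers $(\lambda_i-1)/\varepsilon$. By (2.6), it is purely imaginary. Continuity extends this conclusion to singular $Z$.

Call these roots $\theta_1,\dots,\theta_{2d}$. The inequality of arithmetic and geometric means yields, for every $Z$,

$$Q(Z)\equiv-\operatorname{tr}\big[(M\Omega(Z))^2\big]=\sum_i|\theta_i|^2\ \ge\ 2d\,|\det M|^{1/d}\,|\det Z|^{2/d}. \tag{2.8}$$

In particular, $Q$ is a positive semidefinite quadratic form in the entries of $Z$.

The shortage of memory now enters. Since $k,l<d$, there are nonzero vectors $a,b$ with $a^\top D_X=0$ and $b^\top D_Y=0$. Put $Z_1=ab^\top$.

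We must have $Q(Z_1)>0$. Otherwise semidefiniteness would give $Q(Z+sZ_1)=Q(Z)$ for all $Z$ and all real $s$. But if $Z$ is nonsingular and $b^\top Z^{-1}a\ne0$, then

$$\det(Z+sZ_1)=(1+s\,b^\top Z^{-1}a)\det Z$$

is unbounded in $s$, contrary to (2.8). Hence $M\Omega(Z_1)$ has a root $i\omega$ with $\omega$ real and nonzero.

The choice of $a$ and $b$ also gives $\Omega(Z_1)D=0$. Therefore $\Omega(Z_1)M(\lambda)=\Omega(Z_1)M$ for all $\lambda$ near $1$. Reversing the order of a product of square matrices leaves its characteristic polynomial unchanged, so (2.7) becomes

$$\det(\lambda I-J(\varepsilon Z_1))=\det(\lambda I-E)\,\det\big[(\lambda-1)I-\varepsilon M\Omega(Z_1)\big].$$

Thus $1+i\varepsilon\omega$ is an exact root of $J(\varepsilon Z_1)$. Its modulus exceeds one for $\varepsilon\ne0$, which contradicts our assumption.

Roots vary continuously with $Z$. The steady state is consequently unstable for a nonempty open set of matrices $Z$, which may be taken nonsingular and as small as we wish.

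**The set of unstable games.** Let $\mathcal S$ be the set of games in $\mathcal G$ that have a stable steady state, and $\mathcal U$ the set that have an unstable one. Suppose that $\mathcal U$ is null and $\mathcal S$ is not. By Fubini's theorem, for almost every triple $(x^*,y^*,v)$, the matrices $Z$ that place the game in $\mathcal U$ form a null set. We can then choose a game in $\mathcal S$ whose triple has this property and whose stable steady states satisfy (2.3). The preceding argument supplies a nonempty open set of such matrices $Z$, a contradiction. This proves:

THEOREM 2.1: *Let a smooth process of the form (2.1) have memories $k,l<n-1$. Then either the games in $\mathcal G$ that have a stable steady state form a null set, or the games that have an unstable steady state do not. In neither case does the process learn almost every game in $\mathcal G$.*

The reason for the failure can be read from (2.4). With fewer than $n-1$ numbers, each player has one direction of adjustment, $a^\top\xi$ or $b^\top\zeta$, that his memory cannot correct. When the conflict between the players is concentrated in those two directions, they oscillate outward just as Crawford's players do.

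## 3. ATTAINING THE BOUND

From here on $A$ is any $n\times n'$ matrix. Its solutions need not be unique or completely mixed. Let $|\cdot|$ be the Euclidean norm, $\|A\|$ the operator norm, and $\Pi$ the projection onto the relevant set of mixed strategies. The map $\Pi$ is piecewise affine and nonexpansive, and it is unaffected by adding a constant to every coordinate.

I will use the following form of Hoffman's error bound [**10**].

**(H)** *If $\Psi$ is a continuous map on a polytope, affine on each of finitely many polyhedral pieces, and $\Psi$ has a zero, then for some $C$ every point $z$ lies within $C|\Psi(z)|$ of a zero.*

On a piece containing a zero this is Hoffman's theorem, and on the other pieces it follows from compactness. For $\eta>0$, (H) applies to

$$N(x,y)=\big(x-\Pi(x+\eta Ay),\ y-\Pi(y-\eta A^\top x)\big), \tag{3.1}$$

whose zeros are the solutions of the game.

Let Y simply step uphill, and let X step uphill against returns extrapolated two periods ahead:

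$$x_{t+1}=\Pi\big(x_t+\eta(3u_t-2m_t)\big),\qquad m_{t+1}=u_t-\tfrac1n(\mathbf 1^\top u_t)\mathbf 1,\qquad y_{t+1}=\Pi(y_t+\eta w_t). \tag{3.2}$$

The coordinates of $m_t$ sum to zero, so this private process has memories $(n-1,0)$. Put $H=\eta A$ and assume $\|H\|\le1/8$. The argument below adapts those used for two-sided extrapolation in [**12**] and [**18**].

Write $a_t=x_{t+1}-x_t$ and $b_t=y_{t+1}-y_t$, and let $\xi_t,\zeta_t$ be the deviations from any solution. For $t\ge1$ we have $x_{t+1}=\Pi(x_t+H(y_t+2b_{t-1}))$. The defining inequality of a projection, together with $\xi^\top Ay^*\le0\le x^{*\top}A\zeta$, gives

$$\begin{aligned}|\xi_{t+1}|^2&\le|\xi_t|^2-|a_t|^2+2\xi_{t+1}^\top H(\zeta_t+2b_{t-1}),\\ |\zeta_{t+1}|^2&\le|\zeta_t|^2-|b_t|^2-2\xi_t^\top H\zeta_{t+1}.\end{aligned}$$

With $W_t=\xi_t^\top H(\zeta_t-2b_{t-1})$, direct expansion shows that

$$\xi_{t+1}^\top H(\zeta_t+2b_{t-1})-\xi_t^\top H\zeta_{t+1}=W_{t+1}-W_t+a_t^\top H(b_t+2b_{t-1}).$$

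Define $V_t=|\xi_t|^2+|\zeta_t|^2+\tfrac12|b_{t-1}|^2-2W_t$. Because $\|H\|\le1/8$, this lies between $1/4$ and $2$ times $|\xi_t|^2+|\zeta_t|^2+|b_{t-1}|^2$. The preceding relations give

$$\begin{aligned}V_{t+1}-V_t&\le-|a_t|^2-\tfrac12|b_t|^2-\tfrac12|b_{t-1}|^2+2a_t^\top H(b_t+2b_{t-1})\\&\le-\tfrac14\big(|a_t|^2+|b_t|^2+|b_{t-1}|^2\big).\end{aligned} \tag{3.3}$$

Let $\bar V_t$ be the minimum of $V_t$ over all solutions. It also satisfies (3.3). Since $|N(x_t,y_t)|\le|a_t|+|b_t|+|b_{t-1}|$, (H) gives

$$\bar V_t\le C\big(|a_t|^2+|b_t|^2+|b_{t-1}|^2\big).$$

Hence $\bar V_{t+1}\le(1-1/(4C))\bar V_t$. By (3.3) the steps also decay exponentially, so the strategies converge, and their limit is a solution.

THEOREM 3.1: *In every finite zero-sum game with $0<\eta\|A\|\le1/8$, and from every initial state, the strategies generated by (3.2) converge exponentially to a solution.*

The single choice $\eta=1/(8n)$ serves for all games in $\mathcal G$. In each of them the only steady state is $(x^*,y^*,0)$, and (3.2) is affine near it. By (3.3), paths that start near this state stay near it, and by Theorem 3.1 they converge to it. Its characteristic roots therefore lie inside the unit circle. The roles of the players can be exchanged, so in combination with Theorem 2.1 we obtain:

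THEOREM 3.2: *A smooth process of the form (2.1) with memories $(k,l)$ that learns almost every game in $\mathcal G$ exists if and only if*

$$\max\{k,l\}\ge n-1 .$$

*When this holds, the process can be chosen to be private, to give one player no memory, and to learn every game in $\mathcal G$, with exponential convergence from every initial state.*

## 4. EXTENSION TO A GENERAL OPPONENT

The proof of Theorem 3.1 uses the exact form of Y's rule. In this section X will know nothing about that rule except that it climbs. Let

$$\Gamma(y,w)=\max_{\tilde y}\Big\{w^\top(\tilde y-y)-\tfrac12|\tilde y-y|^2\Big\}$$

be the gain available to Y at returns $w$, net of a quadratic cost of adjustment. The maximum is over mixed strategies. Call Y a *hill climber* if there are constants $\beta,\kappa>0$ such that, at every date,

$$g_t\equiv w_t^\top b_t\ \ge\ |b_t|^2/\beta,\qquad g_t\ \ge\ \kappa\,\Gamma(y_t,w_t). \tag{4.1}$$

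The first inequality says that he does not move far for a small gain. The second says that he takes a fixed fraction of the available gain. His choices may otherwise depend on the date and on the whole history, and need not be continuous.

**Crawford's players are hill climbers.** Put $\phi_j=w_j-y^\top w$. Crawford's Y adds $G(\phi_j)$ to $y_j$ and rescales the results to sum to one, where $G$ is differentiable, $G(0)=0$, and $G'>0$. To define the rule at the boundary, I replace negative results by zero before rescaling. The new strategy is then $(y+q)/S$, with

$$q_j=\max\{G(\phi_j),-y_j\},\qquad S=1+\textstyle\sum_jq_j.$$

Some $j$ has $y_j>0$ and $\phi_j\ge0$, so $S>0$. By compactness, in a given game $S$ lies between positive constants $S_0$ and $S_1$. Likewise $G(s)/s$ lies between positive constants $L_0\le1$ and $L_1$ over the relevant range.

The gain is $g=\phi^\top q/S\ge|q|^2/(L_1S)$, and the step has length at most $(1+\sqrt{n'})|q|/S$. This gives the first inequality in (4.1), with $\beta=L_1(1+\sqrt{n'})^2/S_0$. For the second, replace $w$ by $\phi$ in the definition of $\Gamma$, which leaves it unchanged, and then drop the constraint that probabilities sum to one:

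$$\Gamma(y,w)\le\sum_j\phi_j\max\{\phi_j,-y_j\}\le\phi^\top q/L_0\le S_1g/L_0 .$$

**A rule for X.** Let X remember a *habit* $m_t$, a mixed strategy that averages his own past play. He departs from the habit in the direction of current returns:

$$x_{t+1}=\Pi(m_t+\eta u_t),\qquad m_{t+1}=m_t+\gamma(x_{t+1}-m_t). \tag{4.2}$$

While the habit is nearly fixed, Y is in effect minimizing a smooth convex function, which is a task that hill climbing can accomplish. This is the idea of the method of multipliers [**14**]. The potential used below, the sum of a primal and a dual gap, follows Hong and Luo [**11**]. Here the minimizing steps are chosen by an unknown opponent, who acts on information that is one period old.

Assume that $0<\eta\le1$ and $6\eta\beta\|A\|^2\le1$. Since $\Gamma(y,\eta w)\le\eta\Gamma(y,w)$, replacing $A$ by $\eta A$ and $\beta$ by $\beta/\eta$ preserves (4.1). We may thus take $\eta=1$, and then

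$$|Ab_t|^2\le g_t/6. \tag{4.3}$$

Constants denoted by $C,C_1,C_2$ may depend on the game and on $\eta,\beta,\kappa$, but not on $\gamma$, the date, or the initial state.

Let $\ell(x)=\min_yx^\top Ay$ be X's security level, and define

$$f(m,y)=\max_x\Big\{x^\top Ay-\tfrac12|x-m|^2\Big\},\qquad h(m)=\max_x\Big\{\ell(x)-\tfrac12|x-m|^2\Big\}.$$

Clearly $h\le f$ and $h\le v$. The first maximum is attained at $p(m,y)=\Pi(m+Ay)$, and the second at a unique point $\bar p(m)$. By the standard properties of proximal maps, $\bar p$ and $\nabla h(m)=\bar p(m)-m$ are both nonexpansive. Also $f(m,y)=\psi(m+Ay)-\tfrac12|m|^2$, where $\psi$ is convex with gradient $\Pi$. Put

$$e_t=x_{t+1}-m_t,\qquad \bar e_t=\bar p(m_t)-m_t,\qquad s_t=\gamma^2|e_t|^2+|Ab_t|^2,\qquad \pi_t=g_t+s_{t-1}.$$

For $t\ge1$, nonexpansiveness of $\Pi$ gives $|a_t|^2\le2s_{t-1}$.

**Two error bounds.** The first is

$$|e_t-\bar e_t|^2+f(m_t,y_t)-h(m_t)\le C_1\pi_t. \tag{4.4}$$

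To prove it, let $\Psi(m,y)=y-\Pi(y-A^\top p(m,y))$. This map is piecewise affine and vanishes at every solution. At any zero $(m',y')$, the strategy $y'$ is a best reply to $p(m',y')$. Hence $f(m',y')\le h(m')$, so equality holds and $p(m',y')=\bar p(m')$.

Now $\Gamma(y,w)\ge\tfrac12|y-\Pi(y+w)|^2$, and $p(m_t,y_t)=x_t+a_t$. Thus (4.1) gives $|\Psi(m_t,y_t)|^2\le C\pi_t$. By (H), there is a zero $(m',y')$ whose squared distance from $(m_t,y_t)$ is at most $C\pi_t$. Since $p$ and $\bar p$ are Lipschitz and agree there,

$$|e_t-\bar e_t|^2=|p(m_t,y_t)-\bar p(m_t)|^2\le C\pi_t.$$

By convexity of $f$ in $y$,

$$\begin{aligned}f(m_t,y_t)-f(m_t,y')&\le(w_t-A^\top a_t)^\top(y'-y_t)\\&\le\Gamma(y_t,w_t)+\tfrac12|y'-y_t|^2+\|A\|\,|a_t|\,|y'-y_t|\le C\pi_t.\end{aligned}$$

Finally, $f(\cdot,y')-h$ has a Lipschitz gradient, and both the function and its gradient vanish at $m'$. So $f(m_t,y')-h(m_t)\le C\pi_t$, and (4.4) follows.

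The second bound is

$$\tfrac12|\bar e_t|^2\le v-h(m_t)\le C_2|\bar e_t|^2. \tag{4.5}$$

With $\bar p=\bar p(m_t)$, we have $v-h(m_t)=v-\ell(\bar p)+\tfrac12|\bar e_t|^2$, which gives the left inequality. Let $x^*$ be the optimal strategy nearest $\bar p$. The optimality condition for $\bar p$, and (H) applied to $v-\ell$, give

$$v-\ell(\bar p)\le\bar e_t^\top(x^*-\bar p)\le C|\bar e_t|\,\big(v-\ell(\bar p)\big).$$

So either $\ell(\bar p)=v$ or $|\bar e_t|\ge1/C$. As $\ell$ is bounded, the right inequality holds in both cases.

**Convergence.** For $t\ge1$ define the nonnegative quantity

$$U_t=\big[f(m_t,y_t)-h(m_t)\big]+\big[v-h(m_t)\big]+s_{t-1}.$$

Because the gradients of $\psi$ and $h$ are nonexpansive,

$$\begin{aligned}f(m_{t+1},y_{t+1})-f(m_t,y_t)&\le\gamma|e_t|^2-g_t+(a_t+\gamma e_t)^\top Ab_t+\tfrac12|Ab_t|^2,\\ h(m_{t+1})-h(m_t)&\ge\gamma\,\bar e_t^\top e_t-\tfrac12\gamma^2|e_t|^2.\end{aligned}$$

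Use $a_t^\top Ab_t\le\tfrac12s_{t-1}+|Ab_t|^2$ and $\gamma e_t^\top Ab_t\le\tfrac12s_t$ to obtain

$$U_{t+1}-U_t\le-g_t-\tfrac12s_{t-1}+\gamma\big(|e_t-\bar e_t|^2-|\bar e_t|^2\big)+3s_t.$$

By (4.3), $3s_t\le\tfrac12g_t+6\gamma^2(|e_t-\bar e_t|^2+|\bar e_t|^2)$. If $\gamma\le\bar\gamma\equiv\min\{1/12,\,1/(6C_1)\}$, then (4.4) and (4.5) yield

$$U_{t+1}-U_t\le-\tfrac14\pi_t-\tfrac12\gamma|\bar e_t|^2\le-\gamma U_t/C. \tag{4.6}$$

Let $\delta_t$ be the distance from $(x_t,m_t,y_t)$ to the set of points $(x^*,x^*,y^*)$ with $(x^*,y^*)$ a solution. From (4.6), $\pi_t\le4U_t$. With (4.4) and (4.5), this bounds $|e_t|$, $|a_t|$, and $|\Psi(m_t,y_t)|$ by $C\sqrt{U_t}$. Since $|N(x_{t+1},y_t)|\le|e_t|+|\Psi(m_t,y_t)|$, (H) gives $\delta_t\le C\sqrt{U_t}$.

In the other direction, let $(x^*,y^*)$ attain $\delta_t$. At every date $t\ge0$,

$$g_t\le-x^{*\top}A(y_{t+1}-y^*)+C\delta_t\le C\delta_t,$$

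and $p(x^*,y^*)=x^*$. Therefore

$$|b_t|\le C\delta_t^{1/2},\qquad|e_t|\le C\delta_t. \tag{4.7}$$

The function $f-2h+v$ is Lipschitz and vanishes at solutions, so (4.7) gives $U_1\le C\delta_0^{1/2}$. Together with (4.6), this yields

$$\delta_t\le C\,\delta_0^{1/4}\,e^{-\gamma t/C}\qquad(t\ge0). \tag{4.8}$$

By (4.7), the changes in $y_t$ and $m_t$ decay exponentially as well, so the path has a limit. The result is:

THEOREM 4.1: *In any finite zero-sum game, let Y satisfy (4.1), and let X follow (4.2) with $0<\eta\le1$ and $6\eta\beta\|A\|^2\le1$. There is a number $\bar\gamma>0$, depending only on $A,\eta,\beta,\kappa$, such that for $0<\gamma\le\bar\gamma$ the strategies converge exponentially to a solution from every initial state.*

The parameters in this theorem must be small relative to quantities that X does not know. A calendar removes the difficulty. Put $T_i=2^{i^2}$, and let X use (4.2) with

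$$\eta=1/i,\qquad\gamma=2^{-i}\qquad\text{for }T_i\le t<T_{i+1}, \tag{4.9}$$

taking $i=1$ at the initial dates as well.

Fix the game and $\beta,\kappa$. The proof above applies (H) to three maps: $\Psi$, $v-\ell$, and $N$. For each, the least valid constant is finite, and by the Tarski–Seidenberg theorem it is a semialgebraic function of $\eta$. Such a function is bounded by a power of $1/\eta$ as $\eta\to0$; see [**2**, Ch. 2]. All the other constants are polynomially bounded in these three and in $\beta/\eta$. Hence there is an integer $r$ such that, for large $i$, $\bar\gamma\ge i^{-r}$ and the constant in (4.8) is at most $i^r$.

Thus (4.8) applies within every sufficiently late interval of (4.9). Put $\alpha_i=i^{-r}2^{-i}$. Applying it first to the preceding interval, and using $T_i-T_{i-1}\ge T_i/2$, gives $\delta_{T_i}=O(i^re^{-\alpha_iT_i/2})$. Applying it again gives

$$\delta_t=O\big(i^{2r}e^{-\alpha_it/8}\big)\qquad(T_i\le t<T_{i+1}).$$

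Since $i\le\sqrt{\log_2t}$, we have $\alpha_i=t^{-o(1)}$. The steps are summable by (4.7), and their tail sums obey a bound of the same form. We conclude:

THEOREM 4.2: *Let X follow (4.2) with the schedule (4.9), which depends on neither the game nor the opponent. In every finite zero-sum game, from every initial state, and against every opponent satisfying (4.1), the strategies converge to a solution, and their distance from it is at most $\exp(-t^{1-o(1)})$. In particular, this holds against each of Crawford's rules, truncated at the boundary as above.*

## 5. CONCLUSIONS

For smooth, simultaneous, date-independent rules, the memory needed to learn almost all games in $\mathcal G$ is exactly $n-1$ numbers. One player can carry the whole burden, but it cannot be divided: $n-2$ numbers for each player are too few, even when all current information is public. Three limits of the analysis should be kept in mind.

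(i) Theorem 2.1 concerns exponential stability, and learning was defined to require it of every steady state. The theorem does not exclude slower convergence, or a process that leaves an unstable steady state for a stable one.

(ii) Rules that follow a schedule or take turns lie outside (2.1). This restriction matters. Shugart and Altschuler [**16**] show that coordinated, time-varying, and sometimes negative step sizes stabilize unconstrained bilinear games without any stored returns.

(iii) Returns have been treated as exact, including those of pure strategies currently given probability zero. Sampling error is not covered.

Within these limits, Crawford's conclusion is both strengthened and qualified. The instability he found does not depend on the form of his rule or on his players' ignorance of each other, and no fixed number of summary statistics removes it in games of every size. Yet an economist who uses minimax theory descriptively need not attribute sophistication to both sides. It is enough that one player responds cautiously around a slowly changing habit while the other keeps climbing.

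## REFERENCES

[1] BAILEY, J. P., AND G. PILIOURAS: "Multiplicative Weights Update in Zero-Sum Games," *Proceedings of the ACM Conference on Economics and Computation*, 2018.

[2] BOCHNAK, J., M. COSTE, AND M.-F. ROY: *Real Algebraic Geometry*. Berlin: Springer, 1998.

[3] CHAMBOLLE, A., AND T. POCK: "A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging," *Journal of Mathematical Imaging and Vision*, 40 (2011), 120–145.

[4] CONLISK, J.: "Adaptation in Games: Two Solutions to the Crawford Puzzle," *Journal of Economic Behavior and Organization*, 22 (1993), 25–50.

[5] CRAWFORD, V. P.: "Learning the Optimal Strategy in a Zero-Sum Game," *Econometrica*, 42 (1974), 885–891.

[6] CRAWFORD, V. P.: "Learning Behavior and Mixed-Strategy Nash Equilibria," *Journal of Economic Behavior and Organization*, 6 (1985), 69–78.

[7] DASKALAKIS, C., AND I. PANAGEAS: "Last-Iterate Convergence: Zero-Sum Games and Constrained Min-Max Optimization," *Innovations in Theoretical Computer Science*, 2019.

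[8] FRANCIS, B. A., AND W. M. WONHAM: "The Internal Model Principle of Control Theory," *Automatica*, 12 (1976), 457–465.

[9] HART, S., AND A. MAS-COLELL: "Uncoupled Dynamics Do Not Lead to Nash Equilibrium," *American Economic Review*, 93 (2003), 1830–1836.

[10] HOFFMAN, A. J.: "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards*, 49 (1952), 263–265.

[11] HONG, M., AND Z.-Q. LUO: "On the Linear Convergence of the Alternating Direction Method of Multipliers," *Mathematical Programming*, 162 (2017), 165–199.

[12] MALITSKY, Y., AND M. K. TAM: "A Forward-Backward Splitting Method for Monotone Inclusions without Cocoercivity," *SIAM Journal on Optimization*, 30 (2020), 1451–1472.

[13] POPOV, L. D.: "A Modification of the Arrow–Hurwicz Method for Search of Saddle Points," *Mathematical Notes*, 28 (1980), 845–848.

[14] ROCKAFELLAR, R. T.: "Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming," *Mathematics of Operations Research*, 1 (1976), 97–116.

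[15] SHAMMA, J. S., AND G. ARSLAN: "Dynamic Fictitious Play, Dynamic Gradient Play, and Distributed Convergence to Nash Equilibria," *IEEE Transactions on Automatic Control*, 50 (2005), 312–327.

[16] SHUGART, H., AND J. M. ALTSCHULER: "Negative Stepsizes Make Gradient-Descent-Ascent Converge," arXiv:2505.01423, 2025.

[17] TOONSI, S. A., AND J. S. SHAMMA: "Higher-Order Uncoupled Dynamics Do Not Lead to Nash Equilibrium—Except When They Do," *Advances in Neural Information Processing Systems*, 36 (2023).

[18] WEI, C.-Y., C.-W. LEE, M. ZHANG, AND H. LUO: "Linear Last-Iterate Convergence in Constrained Saddle-Point Optimization," *International Conference on Learning Representations*, 2021.

[19] ZHANG, G., AND Y. YU: "Convergence of Gradient Methods on Bilinear Zero-Sum Games," *International Conference on Learning Representations*, 2020.
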